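# Non-Convex Polynomial Optimization by Optimal Stabilization: Worst-Case Convergence Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Kalise and Kouhkouh minimize a non-convex function by following the trajectories of a discounted control problem. Under two-sided quadratic growth with constants $c_1\le c_2$, they obtain exponential convergence at a rate of order $c_1/\sqrt{c_2}$. We determine how far this can be improved for polynomials of degree at most $d$ on $[-1,1]^n$, where $d\ge4$ and $n\ge2$. We assume a unique minimizer, quadratic growth on the whole cube, and a discount of at most $c_1/(4\sqrt{c_2})$. Let $\kappa=c_2/c_1$. For trajectories whose remaining cost stays within a factor $1+\eta\le3/2$ of the optimum, the worst-case time to come within distance $1/2$ of the minimizer is
$$c_1^{-1/2}\big(\min\{d^{\,n-1},\sqrt\kappa\}+\eta\sqrt\kappa\big),$$
up to factors depending only on $n$. Optimal trajectories thus admit a bound independent of $c_2$. The gain disappears for every fixed $\eta>0$. Up to logarithmic factors, it also disappears for quartics in dimension $O(\log\kappa)$. The upper bound rests on an estimate of order $d^{n-1}$ for the length of optimal trajectories, valid for every polynomial and every discount.

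## 1. Introduction

Let $f$ be a polynomial, not assumed convex. We study the problem
$$\min_{z\in Q}f(z),\qquad Q=[-1,1]^n,$$
normalized so that the minimum is $0$. Double wells, matrix factorization losses and Himmelblau's function are all of this form.

### The control formulation

Huang, Kalise and Kouhkouh [7, 8] search for the set $\mathfrak M$ of global minimizers by solving
$$u(x)=\inf_{y(0)=x}\mathscr J(y),\qquad \mathscr J(y)=\int_0^\infty\Big(\tfrac12|\dot y|^2+f(y)\Big)e^{-\lambda t}\,dt.\tag{1.1}$$
Suppose that $f$ lies between $\frac{c_1}2\operatorname{dist}(\cdot,\mathfrak M)^2$ and $\frac{c_2}2\operatorname{dist}(\cdot,\mathfrak M)^2$, and put $\kappa=c_2/c_1$. For small $\lambda$, once the trajectory remains in the region where these bounds hold, [8, Theorem 4.7] gives
$$\operatorname{dist}(y(t),\mathfrak M)^2\le\mathfrak a\,e^{-\delta t}\operatorname{dist}(y(0),\mathfrak M)^2\tag{1.2}$$
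with $\mathfrak a\asymp\sqrt\kappa$ and $\delta\asymp\sqrt{c_1/\kappa}$. The same orders are obtained for quasi-optimal trajectories.

For a quadratic objective the true rate is at least of order $\sqrt{c_1}$, whatever $c_2$ is. We ask whether the loss of $\sqrt\kappa$ is real for polynomials of higher degree.

### Main results: degree against conditioning

Let $n\ge2$ and $d\ge4$. Consider polynomials of degree at most $d$ with a unique minimizer and the above growth on $Q$, and let $0<\lambda\le c_1/(4\sqrt{c_2})$. Let $\mathcal T_\varepsilon$ be the worst-case time that a trajectory with relative suboptimality $\eta\le\frac12$ needs to come within $\varepsilon\le\frac12$ of the minimizer. Theorem 2.3 states that
$$\sqrt{c_1}\,\mathcal T_\varepsilon\le C_n\big(\min\{d^{\,n-1},\sqrt\kappa\}+\eta\sqrt\kappa\big)\log\frac1\varepsilon .$$
It also gives a matching lower bound in three cases:

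1. $\varepsilon=\frac12$, for all $d,\kappa,\eta$;
2. $\eta=0$ and $\kappa$ sufficiently large, for all $d,\varepsilon$;
3. $d$ sufficiently large, for all $\kappa,\eta,\varepsilon$.

The lower bounds concern estimates that are uniform over the class. They do not concern the asymptotic rate of one fixed polynomial.

### Contributions

- **A rate independent of $c_2$.** For optimal trajectories in this class, (1.2) holds with $\mathfrak a=16\kappa$ and $\delta$ of order $\sqrt{c_1}/d^{n-1}$ in fixed dimension (Corollary 5.1).
- **Three limits to this improvement.** It is lost for quasi-optimal trajectories (Proposition 4.3). It is lost, up to logarithms, for quartics in dimension $O(\log\kappa)$ (Corollary 5.2). It also fails for planar quartics with a segment of minimizers (Proposition 5.3).
- **A bound without growth assumptions.** For every polynomial and every $\lambda>0$, optimal trajectories in $Q$ have length at most $4n^2(2d+2)^{n-1}$. The exponent $n-1$ is optimal (Corollary 3.3 and Proposition 4.2).

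### Related work

The control approach goes back to Bardi and Kouhkouh [1]. The stability argument of [8] builds on Gaitsgory, Grüne and Thatcher [5]. A stochastic finite-horizon version is studied by Li, Li, Tadmor and Trélat [11]. We know of no earlier bounds for (1.1) in terms of the degree.

The closest work concerns gradient flows. Kurdyka [10] bounded the length of gradient trajectories of tame functions. D'Acunto and Kurdyka [3, 4] obtained the order $d^{n-1}$ for polynomials by comparison with a *talweg*, a curve on which $|\nabla f|$ is smallest within each level set; see also [2]. Lemma 3.2 adapts their estimate to boxes. Their theorem does not apply directly here, because optimal trajectories descend $u$, which need not be a polynomial, and they may climb over barriers of $f$. The new step is Theorem 3.1, which transfers the talweg estimate from $f$ to $u$.

Our main example uses the Chebyshev valley, known from [3, 4] and from Nesterov's Chebyshev–Rosenbrock function [6, 9]. Jarre [9] showed that piecewise linear descent paths for the latter need exponentially many segments. A controlled trajectory is free to leave the valley, so we must also bound the cost of every shortcut (Lemma 4.1).

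### Organization

**Section 2** states the main theorem. **Section 3** proves the upper bound and **Section 4** the lower bounds. **Section 5** draws the consequences for (1.2), and **Section 6** concludes. **Appendix A** contains the standard control arguments.

## 2. From polynomial optimization to optimal stabilization

A *trajectory* is a locally absolutely continuous map $y:[0,\infty)\to Q$ with $\mathscr J(y)<\infty$. The infimum in (1.1) is taken over such maps, and it is attained by the direct method. We use the following assumptions.

**(P)** $f$ is a polynomial of degree at most $d$, and $\min_Qf=0$.

**(D)** For some $x^*\in Q$ and $0<c_1\le c_2$,
$$\tfrac{c_1}2|x-x^*|^2\le f(x)\le\tfrac{c_2}2|x-x^*|^2\qquad\text{for all }x\in Q.$$

**(L)** $0<\lambda\le c_1/(4\sqrt{c_2})$.

Up to its constant, (L) is the condition under which the exponent in [8, Theorem 4.7] is positive.

**Remark 2.1 (The constraint $y\in Q$).** The objectives in [8] are bounded functions on $\mathbb R^n$. Let $\pi$ be the projection onto $Q$, and set
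$$\hat f(x)=f(\pi x)+\tfrac{c_1}2\min\{|x-x^*|^2-|\pi x-x^*|^2,\,4n\}.$$
This extension satisfies (A1)–(A3) of [8]. It has quadratic growth, with the same constants, on the ball of radius $2\sqrt n$ about $x^*$, which contains $Q$.

Projection strictly lowers the cost of any path that leaves $Q$, so the two problems have the same optimal trajectories from $Q$. The control bound of [8] is inactive by (2.4) below. Our examples satisfying (D) therefore belong to the setting of [8], and they lie in the region of quadratic growth from time $0$.

**Definition 2.2.** A trajectory is *$\eta$-optimal* if
$$\mathscr J(y(t+\cdot))\le(1+\eta)\,u(y(t))\qquad\text{for all }t\ge0.$$
Put $t_\varepsilon(y)=\inf\{t:|y(t)-x^*|\le\varepsilon\}$. For fixed $n,d,c_1,c_2,\lambda,\eta$, let $\mathcal T_\varepsilon$ be the supremum of $t_\varepsilon(y)$ over all $f$ satisfying (P) and (D) and all $\eta$-optimal trajectories.

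This notion of quasi-optimality is Assumption (C) of [8] with constant $\eta$ and no additive error. The case $\eta=0$ is exact optimality.

**Theorem 2.3.** *Let $n\ge2$, $d\ge4$, $0\le\eta\le\frac12$ and $0<\varepsilon\le\frac12$, and assume (L). Set*
$$\mathcal B=c_1^{-1/2}\big(\min\{d^{\,n-1},\sqrt\kappa\}+\eta\sqrt\kappa\big)\log(1/\varepsilon).$$
*There is a constant $C_n$, depending only on $n$, such that $\mathcal T_\varepsilon\le C_n\mathcal B$. Moreover, $\mathcal T_\varepsilon\ge\mathcal B/C_n$ in each of the following cases:*

*(a) $\varepsilon=\frac12$;*

*(b) $\eta=0$ and $\kappa\ge\kappa_0(n,d,\varepsilon)$;*

*(c) $d\ge d_0(n,c_1,c_2,\lambda,\varepsilon)$.*

Replacing $(f,\lambda,t)$ by $(f/c_1,\lambda/\sqrt{c_1},\sqrt{c_1}\,t)$ reduces everything to $c_1=1$. We adopt this normalization and write
$$k=\sqrt\kappa,\qquad\Lambda=4n^2(2d+2)^{n-1}.$$
Assumption (L) then reads $0<\lambda\le1/(4k)$.

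### 2.1. Preliminaries

The next two lemmas are proved in Appendix A.

**Lemma 2.4.** *Let $f\ge0$ be continuous on $Q$, and let $\lambda>0$. Then $u$ is Lipschitz and $0\le\lambda u\le f$. The function $\rho=\sqrt{2(f-\lambda u)}$ satisfies*
$$|u(x)-u(z)|\le|x-z|\max_{[x,z]}\rho.\tag{2.1}$$
*Along every trajectory, for almost all $t$,*
$$\zeta(t):=\tfrac12|\dot y|^2+\tfrac12\rho(y)^2+\tfrac d{dt}u(y)\ge0.\tag{2.2}$$
*Along an optimal trajectory,*
$$\tfrac d{dt}u(y)=-\rho(y)^2\quad\text{a.e.},\tag{2.3}$$
$$|\dot y|=\rho(y)\quad\text{a.e.},\qquad\int_0^\infty|\dot y|^2dt=\int_0^\infty\rho(y)|\dot y|\,dt\le u(y(0)).\tag{2.4}$$

**Lemma 2.5.** *Let $r=\operatorname{dist}(\cdot,\mathfrak M)$. Suppose that $f$ is continuous, that $\frac12r^2\le f\le\frac\kappa2r^2$ on $Q$, and that $0<\lambda\le1/(4k)$. Then*
$$\tfrac14r^2\le u\le\tfrac k2r^2,\qquad\rho^2\ge\tfrac32f\ge\tfrac34r^2,\tag{2.5}$$
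*and $r\to0$ along optimal trajectories. If $y$ is $\eta$-optimal with $\eta\le\frac12$, then for every $t_0\ge0$,*
$$\int_{t_0}^\infty\zeta\,dt\le3\eta\,u(y(t_0)).\tag{2.6}$$

## 3. Upper bounds independent of the coefficients

Let $B\subset Q$ be a closed coordinate box with non-empty interior and sides of length at most $2R$.

**Theorem 3.1.** *Assume (P), and let $\lambda>0$. For $c\in u(B)$ put $g(c)=\min\{\rho(x):x\in B,\ u(x)=c\}$. Then*
$$\int_{u(B)}\frac{dc}{g(c)}\le\Lambda R.$$

On a level set of $u$, the speed $\rho$ is smallest where $f$ is smallest. The proof uses this observation to replace the level sets of $u$ by those of a polynomial.

### 3.1. The talweg of a polynomial on a box

Let $p$ be a polynomial of degree at most $d$. Each $x\in B$ lies in one relatively open face $F$, possibly the interior. Put $\sigma(x)=|\nabla_Fp(x)|$, where $\nabla_F$ is the gradient along $F$, and put $\sigma=0$ at the vertices. The function $\sigma$ is lower semicontinuous.

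**Lemma 3.2.** *Suppose that $\{\sigma=0\}$ is finite. There is a measurable $\Phi\ge0$ with $\int_{\mathbb R}\Phi\le\Lambda R/2$ such that, for almost every $a$,*
$$\sum_C\frac1{\min_C\sigma}\le\Phi(a).$$
*The sum runs over the connected components $C$ of $B\cap\{p=a\}$.*

We use the bihomogeneous Bézout theorem [12] in the following form. Consider $j$ polynomial equations on $\mathbb C^{j-1}\times\mathbb C$, each of degree at most $q$ in the first group of variables and at most $1$ in the last variable. Then the system has at most $jq^{j-1}$ nonsingular solutions.

*Proof.* For a face $F$ of dimension $j\ge1$, define $\Psi_F:F\times\mathbb R\to\mathbb R^j$ by
$$\Psi_F(x,\nu)=\nu\nabla_Fp(x)-\nabla_F(\sigma^2)(x).$$
By Sard's theorem, for almost every $\ell\in\mathbb R^n$, the projection $\ell_F$ is a regular value of $\Psi_F$ for every $F$. Fix such an $\ell$. Each $Z_F=\Psi_F^{-1}(\ell_F)$ is then a smooth curve, possibly empty or disconnected.

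Let $x_i$ be a free coordinate of $F$. Almost every $b$ is a regular value of $x_i$ on $Z_F$. For such $b$, the points of $Z_F\cap\{x_i=b\}$ are nonsingular solutions of a system as above with $q=2d$. There are therefore at most $j(2d)^{j-1}$ of them. Integrating in $b$ and summing over $i$ and $F$ gives
$$\sum_F\int_{Z_F}|dx|\le2Rn\sum_{j=1}^n\binom nj2^{n-j}j(2d)^{j-1}=\frac{\Lambda R}2.$$

Let $\Phi_\ell(a)$ be the sum of $1/\sigma(x)$ over all $F$ and all $(x,\nu)\in Z_F$ with $p(x)=a$ and $\sigma(x)>0$. On $Z_F$ we have $|dp|\le\sigma|dx|$, so the area formula gives $\int\Phi_\ell\le\Lambda R/2$.

Now let $a\notin p(\{\sigma=0\})$, and let $C$ be a component of $B\cap\{p=a\}$. The function $\sigma^2+\ell\cdot x$ attains its minimum over $C$ at some point $z$, lying in a face $F$. Near $z$, the set $F\cap\{p=a\}$ is a manifold contained in $C$. By the Lagrange multiplier rule, $(z,\nu)\in Z_F$ for some $\nu$. Also $\sigma(z)^2\le\min_C\sigma^2+|\ell|\operatorname{diam}B$. Hence
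$$\Phi_\ell(a)\ge\sum_C\big(\min_C\sigma^2+|\ell|\operatorname{diam}B\big)^{-1/2}.$$
Take $\Phi=\liminf\Phi_\ell$ along a sequence $\ell\to0$, and apply Fatou's lemma. ∎

### 3.2. Transfer to the value function

*Proof of Theorem 3.1.* Fix $\beta>0$. By Sard's theorem, we can add a small linear function to $f$ so that the result $p$ has only nondegenerate critical points on the affine hull of each face. Then $\{\sigma=0\}$ is finite, say with $N$ elements, and we may assume $|p-f|\le\beta$ on $B$. On the interval $I=u(B)$, define
$$\mu(c)=\min\{p(x):x\in B,\ u(x)=c\}.$$

*Step 1. ($\mu$ is differentiable almost everywhere.)* On each component of $B\cap\{p\le a\}$, a minimizer of $p$ is a zero of $\sigma$. So there are at most $N$ components, and
$$\{\mu\le a\}=u(B\cap\{p\le a\})$$
is a union of at most $N$ intervals. The indicator of this set has variation at most $2N$. Integrating in $a$ shows that $\mu$ has variation at most $2N\operatorname{osc}_Bp$.

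Let $E$ be the set of interior points of $I$ that lie outside $u(\{\sigma=0\})$ and at which $\mu$ is differentiable. Then $E$ has full measure in $I$.

*Step 2. (A lower bound on $|\mu'|$.)* Let $c\in E$, and let $x_c$ attain $\mu(c)$. Then $\sigma(x_c)>0$. Move from $x_c$ a small distance $s$ within its face, in the direction $-\nabla_Fp(x_c)$, to a point $z_s$. By the definition of $\mu$ and by (2.1),
$$\mu(u(z_s))\le p(z_s)=\mu(c)-\sigma(x_c)s+o(s),\qquad|u(z_s)-c|\le\rho(x_c)s+o(s).$$
Hence $\sigma(x_c)\le|\mu'(c)|\,\rho(x_c)$.

The point $x_c$ minimizes $f$ on $B\cap\{u=c\}$ up to an error $2\beta$, and $\rho^2=2(f-\lambda c)$ on that set. Therefore
$$0<\sigma(x_c)\le|\mu'(c)|\sqrt{g(c)^2+4\beta}.\tag{3.1}$$

*Step 3. (Each component is used at most twice.)* Let $a=\mu(c)$, and let $C$ be the component of $B\cap\{p=a\}$ containing $x_c$. The set $u(C)$ is an interval containing $c$, and $\mu\le a$ on it. By (3.1) we have $\mu'(c)\ne0$, so $c$ is an endpoint of $u(C)$. Thus a given $C$ arises from at most two points $c\in E$.

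*Step 4. (Change of variables.)* The area formula applies to $\mu$ on $E$, since $E$ is a countable union of measurable sets on which $\mu$ is Lipschitz. Together with (3.1), Step 3 and Lemma 3.2, it gives
$$\int_E\frac{dc}{\sqrt{g^2+4\beta}}=\int_{\mathbb R}\sum_{c\in E,\ \mu(c)=a}\frac{da}{|\mu'(c)|\sqrt{g(c)^2+4\beta}}\le2\int_{\mathbb R}\Phi\le\Lambda R.$$
Let $\beta\downarrow0$. ∎

**Corollary 3.3.** *Assume (P), and let $\lambda>0$. Every optimal trajectory has length at most $\Lambda$, and for all $t>0$,*
$$\min_{0\le s\le t}f(y(s))\le\lambda u(y(0))+\frac{\Lambda^2}{2t^2}.$$

*Proof.* Take $B=Q$. By (2.3) and (2.4), the length equals $\int_{\{\rho>0\}}\rho^{-1}\big(-\frac d{dt}u(y)\big)dt$. Since $u(y)$ is monotone, this is at most $\int dc/g\le\Lambda$. Hence $\rho(y(s))\le\Lambda/t$ for some $s\le t$. Now use $f=\lambda u+\rho^2/2$. ∎

By (2.1), the term $\lambda u(y(0))$ is at most $2\lambda\sqrt{2n\max_Qf}$. As $\lambda\downarrow0$, the best value found thus obeys a $t^{-2}$ bound whose constant does not depend on the height of the barriers.

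### 3.3. The time spent at one scale

**Proposition 3.4.** *Assume (P), (D) and (L), and let $\eta\le\frac12$ and $s>0$. An $\eta$-optimal trajectory spends total time at most*
$$6\min\{\Lambda,k\}+16\eta k$$
*in the shell $S=\{x\in Q:s\le|x-x^*|\le2s\}$.*

*Proof.* Put $\psi(c)=\max\{\rho(x)^{-2}:x\in S,\ u(x)=c\}$ for $c\in u(S)$, and $\psi=0$ elsewhere. This is a Borel function.

By (2.5), $\psi\le4/(3s^2)$ and $u(S)\subset[0,2ks^2]$, so $\int\psi\le3k$. Theorem 3.1 on $B=Q\cap(x^*+[-2s,2s]^n)$ gives
$$\int\psi\le\frac2{\sqrt3\,s}\int_{u(B)}\frac{dc}{g}\le3\Lambda.$$
By (2.2), for almost all $t$,
$$\mathbf 1_S(y)\le\psi(u(y))\,\rho(y)^2\le2\psi(u(y))\Big(\zeta-\tfrac d{dt}u(y)\Big).$$
Integrate from the first time $t_0$ at which $y\in S$. By change of variables, the derivative term contributes at most $2\int\psi$. By (2.6), the term containing $\zeta$ contributes at most $\frac8{3s^2}\cdot3\eta\cdot2ks^2=16\eta k$. ∎

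The set $\{x\in Q:|x-x^*|\ge\varepsilon\}$ is covered by $\lceil\log_2(2\sqrt n/\varepsilon)\rceil$ shells. This proves the upper bound in Theorem 2.3.

## 4. Lower bounds

For $f=\frac12|x|^2$, (2.4) gives $|\dot y|\le|y|$. Starting from the unit vector $e_1$, we obtain the baseline
$$\mathcal T_\varepsilon\ge\log(1/\varepsilon).\tag{4.1}$$
Below, $T_m$ is the Chebyshev polynomial, $T_m(\cos\theta)=\cos m\theta$. We write $D=m^{n-1}$ and $\mathbf 1=(1,\dots,1)$.

### 4.1. Shortcuts across the Chebyshev valley

Let $m\ge2$, and put
$$P(x)=\sum_{i=1}^{n-1}\big(x_{i+1}-T_m(x_i)\big)^2.$$
The threshold in the next lemma does not depend on $m$. This is what places the transition in Theorem 2.3 at $\sqrt\kappa\asymp d^{n-1}$.

**Lemma 4.1.** *Let $y:[0,T]\to Q$ be absolutely continuous, with $y_1(0)=1$ and $y_1(T)\le0$. Then*
$$\int_0^T\sqrt{P(y)}\,|\dot y|\,dt\le2^{-11}n^{-3}\quad\Longrightarrow\quad\int_0^T|\dot y|\,dt\ge\frac D{12n}.$$

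*Proof.* Put $\theta_i=\arccos y_i$ and $\chi(v)=\arccos(\cos mv)$. On $[0,\pi]$, the map $\chi$ has $m$ affine pieces, with slopes $\pm m$. Let $\omega=1/(4n)$, and define the bad times
$$N_i=\{t:|\theta_{i+1}(t)-\chi(\theta_i(t))|>\omega\}.$$
On $N_i$ we have $\sqrt{P(y)}\ge1-\cos\omega\ge\omega^2/3$. The hypothesis therefore gives
$$\frac1{\sin\omega}\int_{N_i}|\dot y|\,dt\le\frac4{\omega^3}\,2^{-11}n^{-3}=\frac18.\tag{4.2}$$

We use the truncated variation
$$V_\alpha(\theta)=\sup\sum_j\big(|\theta(t_j)-\theta(s_j)|-\alpha\big),$$
where the supremum runs over finite families of non-overlapping intervals $[s_j,t_j]\subset[0,T]$. We claim that, for $\alpha>4\omega$,
$$V_{\alpha-4\omega}(\theta_{i+1})\ge m\big(V_\alpha(\theta_i)-\tfrac18\big).\tag{4.3}$$

Consider one interval $[s,t]$ with $\Delta=|\theta_i(t)-\theta_i(s)|>\alpha$; intervals with smaller increments can be discarded. Let $I$ be the interval between $\theta_i(s)$ and $\theta_i(t)$, shortened by $\omega$ at both ends. For $v\in I$, let $t(v)$ be the first time in $[s,t]$ at which $\theta_i=v$. This time is monotone in $v$.

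Put $W=I\cap\theta_i(N_i\cap[s,t])$. Since $I\subset[\omega,\pi-\omega]$,
$$|W|\le\frac1{\sin\omega}\int_{N_i\cap[s,t]}|\dot y|.$$
Cut $I$ into at most $m$ intervals $I_l$ on which $\chi$ is affine. If $v,v'\in I_l\setminus W$, then $t(v),t(v')\notin N_i$, and so
$$|\theta_{i+1}(t(v))-\theta_{i+1}(t(v'))|\ge m|v-v'|-2\omega.$$
Choose $v,v'$ that nearly realize the diameter of $I_l\setminus W$. Up to an arbitrarily small error, the corresponding time interval contributes at least $m|I_l\setminus W|-(\alpha-2\omega)$ to $V_{\alpha-4\omega}(\theta_{i+1})$. If $I_l\setminus W$ is empty, we select no interval, and the same lower bound holds.

The selected time intervals do not overlap. Their total contribution is at least
$$m(\Delta-2\omega-|W|)-m(\alpha-2\omega)=m(\Delta-\alpha-|W|).$$
Summing over a family of intervals $[s,t]$ and using (4.2) proves (4.3).

Now set $v_i=V_{1-(i-1)/n}(\theta_i)$. Then $v_1\ge\frac\pi2-1>\frac12$. Since $m\ge2$, (4.3) gives $v_{i+1}-\frac14\ge m(v_i-\frac14)$. Hence $V_{1/n}(\theta_n)\ge D/4$.

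An increment $\Delta>1/n$ of $\theta_n$ changes $y_n$ by at least $(\Delta-\frac1n)\sin\frac1{2n}$, and $\sin\frac1{2n}\ge\frac1{3n}$. The variation of $y_n$ is thus at least $D/(12n)$. ∎

**Proposition 4.2.** *Let $m\ge2$ be a power of two, $x^*=-\frac12\mathbf 1$ and $A=2^{28}n^8D^2$. Define*
$$f=\tfrac12|x-x^*|^2+A\,w\,P,\qquad w=\begin{cases}1,&m=2,\\4|x-x^*|^2,&m>2.\end{cases}$$
*Its degree is $4$ if $m=2$, and $2m+2$ otherwise. If $k\ge2^{17}n^5D$, then $f$ satisfies (D). If (L) also holds, every optimal trajectory from $\mathbf 1$ has length at least $D/(12n)$, and*
$$t_{1/2}(y)\ge\frac D{720\,n^3}.$$

*Proof.* We always have $P\le4n$ on $Q$. For $m=2$,
$$|x_{i+1}-T_2(x_i)|\le|x_{i+1}+\tfrac12|+3|x_i+\tfrac12|,$$
so $P\le16|x-x^*|^2$. In both cases $f\le\frac12(1+32nA)|x-x^*|^2$. Since $1+32nA\le\kappa$, (D) holds.

The curve $(\cos\theta,\cos m\theta,\dots,\cos D\theta)$, $0\le\theta\le2\pi/3$, joins $\mathbf 1$ to $x^*$ inside $\{P=0\}$. Its length is at most $3D$. Following it at unit speed gives
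$$u(\mathbf 1)\le3D\big(\tfrac12+\tfrac98n\big)\le5nD.$$

Let $T=t_{1/2}(y)$, which is finite by Lemma 2.5. Then $y_1(T)\le0$. On $[0,T]$ we have $w\ge1$, so $\rho\ge\sqrt{AP}$ by (2.5). By (2.4),
$$\int_0^T\sqrt P\,|\dot y|\le\frac{5nD}{\sqrt A}\le2^{-11}n^{-3},\qquad\int_0^T|\dot y|^2\le5nD.$$
Lemma 4.1 gives the length bound. The Cauchy–Schwarz inequality then gives $(D/12n)^2\le5nD\,T$. ∎

### 4.2. The effect of approximation errors

**Proposition 4.3.** *Assume (L), and let $0\le\eta\le\frac12$. The quartic*
$$f=\tfrac12|x|^2+\tfrac{\kappa-1}8\,x_1^2(1-x_1)^2$$
*satisfies (D) and has an $\eta$-optimal trajectory with $t_{1/2}\ge\eta k/7$.*

*Proof.* Since $(1-x_1)^2\le4$ on $Q$, (D) holds with $x^*=0$, and $f\ge\frac\kappa8x_1^2(1-x_1)^2$. An optimal trajectory from $e_1$ tends to $0$. By (2.4) and (2.5),
$$u(e_1)\ge\frac{\sqrt3}4\,k\int_0^1s(1-s)\,ds\ge\frac k{14}.$$
Wait at $e_1$ for time $\eta k/7$, and then follow an optimal trajectory. Since $f(e_1)=\frac12$, the remaining cost during the wait is at most $u(e_1)+\eta k/14\le(1+\eta)u(e_1)$. ∎

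*Proof of Theorem 2.3(a).* Let $M=\min\{d,(2^{-17}n^{-5}k)^{1/(n-1)}\}$. If $M\ge8$, apply Proposition 4.2 with the power of two $m\in(M/8,M/4]$. If $M<8$, then $\min\{d^{n-1},k\}$ is bounded in terms of $n$, and we use (4.1).

In both cases $\mathcal T_{1/2}\ge\min\{d^{n-1},k\}/C_n$. Averaging this with the bound of Proposition 4.3 proves (a). ∎

### 4.3. Slow motion across many scales

Both remaining cases use compactness. A sequence of trajectories with bounded costs and bounded discounts has a subsequence that converges locally uniformly and weakly in $H^1_{\rm loc}$.

*Proof of Theorem 2.3(b).* By (4.1) and case (a), we may assume $d\ge8$ and $\varepsilon\le1/16$. Let $m\ge3$ be the largest odd integer with $2m+2\le d$, so that $m\ge d/4$.

*Step 1. (A valley that oscillates radially.)* With $\xi_i=x_{i+1}/x_1$, set
$$\tilde P=x_1^{2m}\Big[\sum_{i=1}^{n-2}\big(\xi_{i+1}-T_m(\xi_i)\big)^2+\Big(x_1-\varepsilon(1+\xi_1)-(\tfrac12-\varepsilon)\big(1+T_m(\xi_{n-1})\big)\Big)^2\Big].$$
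This is a polynomial whose monomials have degrees between $2m$ and $2m+2$. Hence $0\le\tilde P\le L|x|^2$ on $Q$ for some $L>0$. It follows that
$$f_\kappa=\tfrac12|x|^2+\tfrac{\kappa-1}{2L}\tilde P$$
satisfies (P) and (D).

The zeros of $\tilde P$ with $x_1>0$ have the form
$$b(\xi)\big(1,\xi,T_m(\xi),\dots,T_{m^{n-2}}(\xi)\big),\qquad b(\xi)=\varepsilon(1+\xi)+(\tfrac12-\varepsilon)\big(1+T_D(\xi)\big),$$
where for $n=2$ the vector is $(1,\xi)$. As $D$ is odd, $0<b(\xi)\le1$ holds exactly when $-1<\xi\le1$. The zeros in $Q\cap\{x_1>0\}$ therefore form a simple arc $\Gamma$ from $\mathbf 1$ to the origin. On this arc $|x|\le\sqrt n\,x_1$.

*Step 2. (The limit $\kappa\to\infty$.)* Following $\Gamma$ at speed $|x|$ costs at most $U=\int_\Gamma|x|\,ds$. Take any sequence $\kappa_j\to\infty$, any discounts satisfying (L), and optimal trajectories $y^j$ from $\mathbf 1$. The discounts tend to $0$. By lower semicontinuity, every subsequential limit $y$ satisfies
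$$\tilde P(y)\equiv0,\qquad\int_0^\infty\tfrac12\big(|\dot y|^2+|y|^2\big)\,dt\le U.$$
In particular $y(t)\to0$. So $y$ traverses all of $\Gamma$, and $\int|y||\dot y|\ge U$. Comparing the two integrals gives $|\dot y|=|y|$ almost everywhere. Hence $|\frac d{dt}\log y_1|\le\sqrt n$ while $y$ is on $\Gamma$.

*Step 3. (Counting oscillations.)* The path $y$ visits in order the parameters $\xi=\cos(i\pi/D)$, for $0\le i\le(D-1)/2$. Until it first reaches the last of them, we have $\xi>0$ and thus $y_1>\varepsilon$.

At these parameters, $b$ is alternately at least $1-2\varepsilon$ and at most $2\varepsilon$. Since $(1-2\varepsilon)/(2\varepsilon)\ge\varepsilon^{-1/2}$, the passage takes time at least
$$\frac{D-1}{4\sqrt n}\log\frac1\varepsilon.$$
By locally uniform convergence, $t_\varepsilon(y^j)$ is at least this large for all large $j$ in the subsequence. The sequence was arbitrary, so (b) follows. ∎

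*Proof of Theorem 2.3(c).* By (4.1) we may assume $k>2$. Let $a=2/k$ and $r=|x|$. Let $\Gamma$ be the closure of the logarithmic spiral from $e_1$ to $0$, in the $(x_1,x_2)$-plane, along which $|dr|=a\,ds$.

By Weierstrass' theorem, choose polynomials $w_j$ with $0\le w_j\le1$ that are within $1/j$ of $\min\{1,j\operatorname{dist}(\cdot,\Gamma)\}$ on $Q$. Then
$$f_j=\tfrac12r^2\big(1+(\kappa-1)w_j\big)$$
satisfies (D). Define $f_\infty=\frac12r^2$ on $\Gamma$ and $f_\infty=\frac\kappa2r^2$ elsewhere. We have $f_j\to f_\infty$ uniformly on $\Gamma$, and $\liminf f_j(x^j)\ge f_\infty(x)$ whenever $x^j\to x$.

Let $q>0$ solve $a^2q^2+\lambda q=1$. Then $q\le k/2$ and $q^2+\lambda q\le\kappa/4+1<\kappa$. For a trajectory from $e_1$, the cost associated with $f_\infty$ is
$$\frac q2+\int_0^\infty He^{-\lambda t}dt,\qquad H=\tfrac12|\dot y|^2+f_\infty-\tfrac{\lambda q}2r^2+qr\dot r.$$
Off $\Gamma$ we have $H\ge\frac12(\kappa-\lambda q-q^2)r^2>0$. At almost every time spent on $\Gamma$, the velocity is tangent to $\Gamma$, and so $H=(\dot r+a^2qr)^2/(2a^2)$.

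The unique optimal trajectory for $f_\infty$ therefore follows $\Gamma$, with $r=e^{-a^2qt}\ge e^{-2t/k}$. Its cost for $f_j$ tends to $q/2$. By compactness and lower semicontinuity, the optimal trajectories for $f_j$ converge to it locally uniformly. For large $j$ they satisfy $t_\varepsilon\ge\frac k4\log(1/\varepsilon)$. Take $d_0=\deg f_j$ for such a $j$, and note that $\mathcal B\le\frac32k\log(1/\varepsilon)$. ∎

## 5. Consequences for the exponential rate

### 5.1. Fixed degree and dimension

**Corollary 5.1.** *Under (P), (D) and (L), every optimal trajectory satisfies, in the original time scale,*
$$|y(t)-x^*|^2\le16\kappa\,e^{-\delta t}|y(0)-x^*|^2,\qquad\delta=\frac{\sqrt{c_1}}{5\min\{\Lambda,\sqrt\kappa\}}.$$

*Proof.* Take $c_1=1$, and put $r(t)=|y(t)-x^*|$ and $M=6\min\{\Lambda,k\}$. By (2.3) and (2.5), $r(t)^2\le2k\,r(s)^2$ for $s\le t$. In particular, $r$ never exceeds $r_0=\sqrt{2k}\,r(0)$.

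For $t>0$, let $j=\lceil t/M\rceil-1$. By Proposition 3.4 there is $s\le t$ with $r(s)\le2^{-j}r_0$. Hence $r(t)^2\le16\kappa\,4^{-t/M}r(0)^2$, and $\frac16\log4>\frac15$. ∎

Conversely, suppose that (1.2) holds throughout the class with some $\mathfrak a\ge1$ and $\delta>0$. Evaluating it at $t_{1/2}$ gives
$$\delta\le\frac{\log(16n\mathfrak a)}{\mathcal T_{1/2}}.\tag{5.1}$$
Let $n$ be fixed and $\mathfrak a$ polynomial in $\kappa$. By Theorem 2.3(a), the exponent of Corollary 5.1 is then optimal up to a factor $O(\log2\kappa)$. For fixed $\eta\in(0,\frac12]$, the exponent of [8] is optimal up to the same factor, already for quartics.

### 5.2. Quartics in growing dimension

**Corollary 5.2.** *There is an absolute constant $c>0$ with the following property. For every sufficiently large $\kappa$, there is a quartic satisfying (D) in a dimension $n\le\frac12\log_2\kappa$ such that, under (L), every optimal trajectory from $\mathbf 1$ has*
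$$t_{1/2}(y)\ge\frac{c}{(\log\kappa)^8}\,\frac{\sqrt{c_2}}{c_1}.$$

*Proof.* Apply Proposition 4.2 with $m=2$ and the largest $n$ for which $2^{17}n^52^{n-1}\le k$. By maximality, $2^{n-1}$ is at least a constant times $k/n^5$. ∎

By (5.1), a dimension-free estimate with prefactor polynomial in $\kappa$ cannot improve the exponent of [8] by more than $O(\log^9\kappa)$. This holds even for optimal trajectories of quartics. Dimension of order $\log\kappa$ is also necessary for such an example, since $\Lambda=4n^210^{n-1}$ when $d=4$.

### 5.3. A continuum of minimizers

**Proposition 5.3.** *Let $0<s\le1$, $A=2^{14}s^{-4}$, $\kappa=1+8A$ and $0<\lambda\le1/(4\sqrt\kappa)$. On $[-1,1]^2$, the quartic*
$$f=\tfrac12x_2^2+Ax_2^2(x_2-sx_1)^2$$
*has two-sided quadratic growth about $\mathfrak M=\{x_2=0\}$, with constants $1$ and $\kappa$. Every optimal trajectory from $(1,s)$ needs time at least $1/(23s)\asymp\kappa^{1/4}$ to halve its distance to $\mathfrak M$.*

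*Proof.* The growth bounds follow from $(x_2-sx_1)^2\le4$. Following the segment to the origin at speed $s$ gives $u(1,s)\le\sqrt2\,s$.

Let $T$ be the first time at which $y_2=s/2$, and put $z=y_2-sy_1$. On $[0,T]$, Lemma 2.5 gives $\rho\ge\frac s2\sqrt A\,|z|$. We also have $|\dot z|\le\sqrt2|\dot y|$ and $z(0)=0$. By (2.4),
$$\sqrt2\,s\ge\frac{s\sqrt A}{4\sqrt2}\,z(T)^2.$$
Thus $|z(T)|\le s/4$, which forces $y_1(T)\le3/4$. Finally, (2.4) and the Cauchy–Schwarz inequality give $\frac1{16}\le\sqrt2\,sT$. ∎

## 6. Conclusions

Under (P), (D) and (L), and in fixed dimension, the factor $\sqrt\kappa$ in the convergence time of [8] can be replaced by $\min\{d^{n-1},\sqrt\kappa\}+\eta\sqrt\kappa$. At a single scale, nothing smaller is possible. When $\sqrt\kappa\ge d^{n-1}$, a quasi-optimal controller is therefore guaranteed the speed of the exact one precisely when its relative error is $O(d^{n-1}/\sqrt\kappa)$.

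### Open directions

We have not determined $\mathcal T_\varepsilon$ when all parameters vary together, outside cases (a)–(c). For non-isolated minimizers, the worst-case power of $\kappa$ at fixed degree also remains open. Proposition 5.3 shows that it is at least $1/4$.

## Appendix A. Proofs in control theory

*Proof of Lemma 2.4.* The constant trajectory gives $\lambda u\le f$. By dynamic programming, the function
$$h(t)=\int_0^t\big(\tfrac12|\dot y|^2+f(y)\big)e^{-\lambda s}ds+e^{-\lambda t}u(y(t))$$
is non-decreasing, and it is constant when $y$ is optimal.

Travelling along a segment at unit speed gives $u(x)\le u(z)+(\frac12+\max f)|x-z|$. So $u$ is Lipschitz and $h$ is locally absolutely continuous. Since $h'=e^{-\lambda t}\zeta$, (2.2) follows.

Apply (2.2) on the segment from $x$ to $z$, travelled at speed $v$. This gives
$$u(x)-u(z)\le\frac{|x-z|}{2v}\Big(v^2+\max_{[x,z]}\rho^2\Big).$$
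Optimizing over $v>0$ and exchanging $x$ and $z$ proves (2.1).

Consequently $|\frac d{dt}u(y)|\le\rho|\dot y|$, and so $\zeta\ge\frac12(|\dot y|-\rho)^2$. Along an optimal trajectory $\zeta=0$. This yields (2.3) and, after integration, (2.4). ∎

*Proof of Lemma 2.5.* Let $z\in\mathfrak M$ be nearest to $x$. The trajectory $z+e^{-kt}(x-z)$ gives $u\le\frac k2r^2\le kf$. Hence $\lambda u\le f/4$ and $\rho^2\ge\frac32f$.

Along an optimal trajectory $\int\rho^2<\infty$, so $\liminf r=0$. By (2.4),
$$u(x)\ge\tfrac{\sqrt3}2\int_0^\infty r|\dot r|\,dt\ge\tfrac14r(x)^2.$$
This proves (2.5). Since $u(y)$ is monotone, it follows that $r\to0$.

Now let $y$ be $\eta$-optimal. Put $J(t)=\mathscr J(y(t+\cdot))$ and $G=J-u(y)$, so that $0\le G\le\eta J$. We have $f\ge u/k\ge\frac2{3k}J\ge2\lambda J$. Therefore $\dot J\le\lambda J-f\le-\lambda J$, and $\lambda\int_{t_0}^\infty J\le J(t_0)$. Finally $\dot G=\lambda G-\zeta$, so
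$$\int_{t_0}^\infty\zeta\le G(t_0)+\lambda\int_{t_0}^\infty G\le2\eta J(t_0)\le3\eta\,u(y(t_0)).\qquad∎$$

## References

[1] M. Bardi and H. Kouhkouh, *An Eikonal equation with vanishing Lagrangian arising in global optimization*, Appl. Math. Optim. 87 (2023).

[2] J. Bolte, A. Daniilidis, O. Ley and L. Mazet, *Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity*, Trans. Amer. Math. Soc. 362 (2010).

[3] D. D'Acunto and K. Kurdyka, *Bounds for gradient trajectories and geodesic diameter of real algebraic sets*, Bull. London Math. Soc. 38 (2006).

[4] D. D'Acunto and K. Kurdyka, *Bounding the length of gradient trajectories*, Ann. Polon. Math. 127 (2021).

[5] V. Gaitsgory, L. Grüne and N. Thatcher, *Stabilization with discounted optimal control*, Systems Control Lett. 82 (2015).

[6] M. Gürbüzbalaban and M. L. Overton, *On Nesterov's nonsmooth Chebyshev–Rosenbrock functions*, Nonlinear Anal. 75 (2012).

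[7] Y. Huang, D. Kalise and H. Kouhkouh, *Non-convex global optimization as an optimal stabilization problem: dynamical properties*, arXiv:2511.10815.

[8] Y. Huang, D. Kalise and H. Kouhkouh, *Non-convex global optimization as an optimal stabilization problem: convergence rates*, arXiv:2511.11122.

[9] F. Jarre, *On Nesterov's smooth Chebyshev–Rosenbrock function*, Optim. Methods Softw. 28 (2013).

[10] K. Kurdyka, *On gradients of functions definable in o-minimal structures*, Ann. Inst. Fourier 48 (1998).

[11] Q. Li, S. Li, E. Tadmor and E. Trélat, *Optimal drift optimizer for non-convex optimization*, arXiv:2605.24485.

[12] A. Morgan and A. Sommese, *A homotopy for solving general polynomial systems that respects m-homogeneous structures*, Appl. Math. Comput. 24 (1987).
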